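# The 8/π² Efficiency Limit of ESPRIT with a Known PSF for Spike Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spike deconvolution, point sources must be located from noisy observations blurred by a known point spread function (PSF). A common approach runs ESPRIT and refines its output by least squares. This paper asks which PSF leaves the least to be gained by the refinement. We measure the efficiency of ESPRIT by the ratio of the Cramér–Rao bound to its variance, for multiple snapshots of uncorrelated sources in weak white noise. When the power spectral density of the PSF is a hyperbolic secant, the efficiency equals $8/\pi^2\approx0.81$, up to a sampling error, for every spike of every configuration. No separation is required, and the constant does not depend on the number of spikes. Conversely, in the dense sampling limit, no real PSF guarantees more than $8/\pi^2$. Gaussian, band-limited and finitely smooth PSFs guarantee no positive efficiency at all.

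## I. Introduction

Radar receivers, microscopes and particle detectors observe point sources through a PSF, and spike deconvolution seeks the locations of those sources. When several snapshots share the same support, ESPRIT [1] finds the locations from one singular value decomposition and one small eigenvalue problem. A variant due to Swindlehurst and Gunther [2] accounts for a known PSF without equalizing the data.

Gabet, Kalra, Ferreira Da Costa and Lee [3] use this modified ESPRIT to initialize a preconditioned gradient descent (PGD) on the least squares loss. In their experiments, the benefit of the second stage varies with the PSF. Later experiments [4] show a persistent gap between modified ESPRIT and the Cramér–Rao bound (CRB). This raises a design question: *is there a PSF for which the gap is small wherever the spikes lie, and how small can it be?*

### A. Contributions, Prior Art, and Organization of the Paper

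We show that the smallest possible worst-case ratio between the variances before and after refinement is exactly $\pi^2/8$. It is attained by the Moyal pulse [5], whose power spectral density is a hyperbolic secant.

First-order variance formulas for ESPRIT with a flat spectrum are classical [6], [7]. They show that its loss against the CRB grows linearly with the number of measurements, already for one source. Weights estimated from the data reduce this loss [8]. Non-asymptotic bounds for clumps of sources were obtained in [9] and strengthened in [10]. They concern the flat spectrum and the order of the error in the super-resolution factor, with constants that grow with the number of spikes. For a general PSF, [3] bounds the error from above under a separation condition.

Our results concern the small-noise variance only. In that regime, they compare ESPRIT with the CRB spike by spike, over all configurations, with a sharp constant. We are not aware of an earlier efficiency guarantee for ESPRIT that is uniform in both the number and the positions of the spikes, or of a converse that holds across PSFs.

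The remainder of this section sets up the model and reduces the variance ratio to a deterministic quantity. Section II evaluates it for the hyperbolic secant. Section III shows that it is unbounded for three common families of PSFs. Section IV establishes the optimality of $\pi^2/8$, and Section V concludes. All proofs are in the appendices.

### B. Notation and Definitions

We write $\mathbf A^{\mathsf H}$ and $\mathbf A^\dagger$ for the conjugate transpose and the pseudo-inverse, and $\mathbf e_j$ for the canonical basis vectors. Frequencies are angular, so that $\widehat g(\omega)=\int g(t)e^{-i\omega t}dt$. The symbol $\omega$ also denotes the identity function. Constants in $O(\beta^2)$ terms are absolute.

### C. Problem Formulation

Fix a period $T$ and $N=2n+1$. Let $h=2\pi/T$ and $\omega_m=mh$ for $|m|\le n$. The locations $\tau_1,\dots,\tau_r$ are distinct modulo $T$, and $r<N$. As in [3], the $L$ snapshots are the columns of

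$$\mathbf Y=\mathbf G\mathbf V_{\boldsymbol\tau}\mathbf A+\mathbf Z,$$

where $\mathbf G=\operatorname{diag}(\widehat g(\omega_m))$ and $[\mathbf V_{\boldsymbol\tau}]_{m,k}=e^{-i\omega_m\tau_k}$. The amplitude matrix $\mathbf A\in\mathbb C^{r\times L}$ has full row rank, and we set $\mathbf R=\mathbf A\mathbf A^{\mathsf H}$. The sources are *uncorrelated* if $\mathbf R$ is diagonal. The entries of $\mathbf Z$ are independent $\mathcal{CN}(0,\sigma^2)$ variables.

Let $\widehat{\mathbf U}$ hold the $r$ leading left singular vectors of $\mathbf Y$. The subscripts 1 and 2 indicate removal of the last and of the first frequency, respectively. Modified ESPRIT returns

$$\widehat\tau_k=-h^{-1}\arg\lambda_k\big(\widehat{\mathbf U}_1^\dagger\mathbf G_1\mathbf G_2^{-1}\widehat{\mathbf U}_2\big),\tag{1}$$

where the $\lambda_k$ are the eigenvalues. Since (1) divides by $\widehat g$, we assume $p_m:=|\widehat g(\omega_m)|^2>0$. The refinement targets the local minimizer of the least squares loss near the ground truth.

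### D. Efficiency and Critical Metrics

Fix a spike $j$ and translate all locations so that $\tau_j=0$. Let $\mathcal U$ be the span of the functions $\omega\mapsto e^{-i\omega\tau_k}$. Let $u\in\mathcal U$ be the unique solution of

$$\sum_{m=-n}^{n-1}p_m\,u(\omega_m)\,e^{i\omega_m\tau_k}=\delta_{jk},\qquad k=1,\dots,r.\tag{2}$$

Set $\ell_m=p_mu(\omega_m)$ for $-n\le m<n$, and $\ell_m=0$ otherwise. Define

$$E_j=\frac1{h^2}\sum_{|m|\le n}\frac{|\ell_{m-1}-\ell_m|^2}{p_m},\qquad H_j=\min_{v\in\mathcal U}\sum_{|m|\le n}p_m|\omega_m-v(\omega_m)|^2.\tag{3}$$

We call $\kappa_j=E_jH_j$ the *loss factor* and $1/\kappa_j$ the *efficiency*. The following lemma adapts the classical computations of [6], [11] to (1).

**Lemma 1.** *As $\sigma\to0$, the errors on $\tau_j$ of ESPRIT and of least squares, divided by $\sigma$, converge in law to centered Gaussians. Let $v_j^{\rm ESP}$ and $v_j^{\rm LS}$ be their variances. Then $\sigma^2v_j^{\rm LS}$ is the CRB, and*

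$$\kappa_j\le\frac{v_j^{\rm ESP}}{v_j^{\rm LS}}\le\kappa_j\,[\mathbf R]_{jj}[\mathbf R^{-1}]_{jj}.$$

For uncorrelated sources the ratio is exactly $\kappa_j$, whatever their dynamic range. Correlation can only increase it, so our lower bounds on the loss apply to all amplitudes. For one spike and a flat spectrum, (3) gives the known value $\kappa_1=N(N+1)/(6(N-1))$ [6], [7].

## II. Uniform Efficiency with a Hyperbolic Secant Spectrum

Consider the Moyal pulse of width $w>0$,

$$g(t)=\exp\Big(-\tfrac12\big(\pi t/w+e^{-\pi t/w}\big)\Big).$$

Its Fourier transform has modulus proportional to $|\Gamma(\frac12+iw\omega/\pi)|$. Hence $|\widehat g(\omega)|^2$ is proportional to $\operatorname{sech}(w\omega)$.

**Theorem 1 (Uniform efficiency).** *There is an absolute constant $C$ with the following property. Let $|\widehat g(\omega)|^2$ be proportional to $\operatorname{sech}(w\omega)$, and suppose that*

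$$\beta:=\frac{2\pi w}{T}\le1,\qquad \beta n\ge C\Big(r+\log\frac1\beta\Big).\tag{4}$$

*Then, for every configuration of $r$ distinct locations and every $j$,*

$$\Big|\kappa_j-\frac{\pi^2}{8}\Big|\le C\beta^2.$$

Condition (4) involves the period and the bandwidth, but not the locations. Both variances diverge when spikes collide, and Appendix B shows that for $n=\infty$ they do so through exactly the same factor. For uncorrelated sources and small $\beta$, refinement therefore lowers the standard deviation by about 10% in every configuration.

Theorem 1 extends to spectra satisfying $c_1\le p_m\cosh(w\omega_m)\le c_2$. Multiply row $m$ of both $\widehat{\mathbf U}_1$ and $\mathbf G_1\mathbf G_2^{-1}\widehat{\mathbf U}_2$ by $(p_m\cosh(w\omega_m))^{-1/2}$. The proof of Lemma 1 then applies with the sequence $\ell$ of the hyperbolic secant. By (3), the loss is at most $(c_2/c_1)(\pi^2/8+C\beta^2)$. For the Lorentzian PSF $1/(4t^2+w^2)$, one can take $c_2/c_1=2$.

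## III. Unbounded Loss for Common PSFs

To compare pulse shapes independently of the sampling grid, we let the period grow. Fix a real PSF $g$ and a band $(-W,W)$ with $0<W\le\infty$. Set $p=|\widehat g|^2\mathbb 1_{(-W,W)}$, which is an even function. We call the pair *admissible* if $p$ is integrable, has finite total variation, and is positive and continuously differentiable on the band. The first two conditions say that the energy and the flatness parameter of [3] are finite. Positivity makes (1) well defined for every $T$.

A *dense sampling limit* is a sequence of pairs $(T,n)$ with $T\to\infty$, $nh<W$ and $nh\to W$. Along such a sequence, define

$$\kappa_r^\star=\sup_{\boldsymbol\tau,\,j}\ \liminf_{T\to\infty}\kappa_j,\qquad \kappa^\star=\sup_r\kappa_r^\star,$$

where $\boldsymbol\tau$ ranges over sets of at most $r$ real locations that do not depend on $T$.

**Theorem 2.** *For an admissible pair and any dense sampling limit, the following hold.*

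1. *If $W<\infty$, then $\kappa_r^\star\ge cr$ for some $c>0$ depending only on $p$.*
2. *If $W=\infty$ and $g$ is Gaussian, then $\kappa_r^\star\ge c\sqrt r$ for an absolute $c>0$.*
3. *If $\int\omega^{2r}p=\infty$, then $\kappa_r^\star=\infty$.*

The Gaussian case shows that a single spike is a poor guide to design. For $r=1$, $p_m=e^{-\gamma m^2/2}$ and $n\to\infty$, formula (3) gives $\kappa_1=(e^\gamma-1)\sum m^2p_m/\sum p_m$. This tends to 1 as $\gamma\to0$, so refinement gains nothing for an isolated Gaussian pulse. The loss in Theorem 2 arises when that spike is placed at a suitable distance from a large cluster.

## IV. Optimality of the Constant 8/π²

We now state the converse to Theorem 1.

**Theorem 3 (Efficiency limit).** *For every admissible pair and every dense sampling limit,*

$$\kappa^\star\ge\frac{\pi^2}{8}.$$

*Equality holds for the Moyal pulse when $W=\infty$ and $nh/\log T\to\infty$.*

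No monotonicity or decay rate is assumed of the spectrum. For PSFs not covered by Theorem 2, the proof uses long, finely spaced lattices of spikes. It constructs a positive function of the lattice density whose derivative is, up to an aliasing correction, at most $\kappa^\star-\pi^2/8$. If $\kappa^\star$ were smaller than $\pi^2/8$, this function would eventually become negative.

## V. Conclusion

We have determined how far the choice of PSF can replace the refinement stage of ESPRIT-initialized spike deconvolution. A hyperbolic secant spectrum gives efficiency $8/\pi^2$ for all configurations, and no admissible PSF has a better worst case.

The analysis is first order in the noise, and the noise level at which it becomes accurate depends on the configuration. The converse is proved for real PSFs in the dense sampling limit. We do not know whether the hyperbolic secant is the only optimal spectrum, or whether the growth rates in Theorem 2 are sharp.

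## Appendix A: Proof of Lemma 1

Translating the locations multiplies the rows of the data by phases. This preserves the law of the noise and translates both estimators, so we may take $\tau_j=0$. Write $\boldsymbol\Phi=\mathbf G\mathbf V_{\boldsymbol\tau}$ and $\boldsymbol\Lambda=\operatorname{diag}(e^{-ih\tau_k})$. Let $\mathbf S_1$ delete the last entry of a vector. Let $\mathbf S_2$ delete the first entry and then apply $\mathbf G_1\mathbf G_2^{-1}$. Then $\mathbf S_2\boldsymbol\Phi=\mathbf S_1\boldsymbol\Phi\boldsymbol\Lambda$.

Let $\mathbf Q$ project onto the $r$ leading right singular vectors of $\mathbf Y$. Both $\mathbf Y(\mathbf I-\mathbf Q)$ and $(\mathbf I-\mathbf Q)\mathbf A^\dagger$ are $O(\|\mathbf Z\|)$. For small noise, the range of $\widehat{\mathbf U}$ therefore has the basis

$$\mathbf Y\mathbf Q\mathbf A^\dagger=\boldsymbol\Phi+\boldsymbol\Xi,\qquad\boldsymbol\Xi=\mathbf Z\mathbf A^\dagger+O(\|\mathbf Z\|^2).$$

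As in [10], we express the matrix of (1) in a perturbed Vandermonde basis. In the basis above, it becomes

$$\boldsymbol\Lambda+\big(\mathbf S_1(\boldsymbol\Phi+\boldsymbol\Xi)\big)^\dagger(\mathbf S_2\boldsymbol\Xi-\mathbf S_1\boldsymbol\Xi\boldsymbol\Lambda).$$

The eigenvalues of $\boldsymbol\Lambda$ are simple. By (2), row $j$ of $(\mathbf S_1\boldsymbol\Phi)^\dagger$ has entries $\overline{\ell_m}/\widehat g(\omega_m)$. With $\boldsymbol\xi=\mathbf Z\mathbf A^\dagger\mathbf e_j$, we obtain

$$\widehat\tau_j=-\frac1h\operatorname{Im}\sum_{|m|\le n}\frac{\overline{\ell_{m-1}-\ell_m}}{\widehat g(\omega_m)}\,\xi_m+O(\|\mathbf Z\|^2).$$

The $\xi_m$ are independent circular Gaussians of variance $\sigma^2[\mathbf R^{-1}]_{jj}$. Hence $v_j^{\rm ESP}=\frac12[\mathbf R^{-1}]_{jj}E_j$.

Let column $k$ of $\mathbf D$ be the derivative in $\tau_k$ of column $k$ of $\boldsymbol\Phi$, projected onto the orthogonal complement of the range of $\boldsymbol\Phi$. Its squared norm is $H_k$. This is positive because a confluent Vandermonde matrix with $r+1\le N$ columns has full column rank. After elimination of the amplitudes, the Fisher information for the locations is $\sigma^{-2}\mathbf F$, where [11]

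$$\mathbf x^\top\mathbf F\mathbf x=2\|\mathbf D\operatorname{diag}(\mathbf x)\mathbf A\|_F^2,\qquad\mathbf x\in\mathbb R^r.$$

Applying the matrix inside the norm to $\mathbf A^\dagger\mathbf e_j$ gives $\mathbf x^\top\mathbf F\mathbf x\ge2x_j^2H_j/[\mathbf R^{-1}]_{jj}$ for every $j$. Thus $\mathbf F\succ0$. By the implicit function theorem, the local minimizer agrees to first order with the solution of the linearized problem. Consequently,

$$\frac1{2[\mathbf R]_{jj}H_j}\le v_j^{\rm LS}=[\mathbf F^{-1}]_{jj}=\max_{\mathbf x\ne0}\frac{x_j^2}{\mathbf x^\top\mathbf F\mathbf x}\le\frac{[\mathbf R^{-1}]_{jj}}{2H_j},$$

where the first inequality takes $\mathbf x=\mathbf e_j$. ∎

## Appendix B: Proof of Theorem 1

Scaling the spectrum does not change $\kappa_j$, so take $p_m=\operatorname{sech}(\beta m)$. We use this notation for half-integers $m$ too. Let $\theta_k=h\tau_k$, with $\theta_j=0$. Steps 1 and 2 treat $n=\infty$. They rely on division by Blaschke products, a classical device [12] that also underlies exact variance formulas in system identification [13].

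**Step 1: Removing the other spikes.** For $\epsilon\in\{0,\frac12\}$, let $\mathcal S_\epsilon$ be the Hilbert space of functions $F(\theta)=\sum_{m\in\mathbb Z+\epsilon}F_me^{im\theta}$, holomorphic in $|\operatorname{Im}\theta|<\beta/2$, with finite norm

$$\|F\|^2=\sum_m\frac{|F_m|^2}{p_m}=\lim_{y\uparrow\beta/2}\frac1{4\pi}\int_0^{2\pi}\big(|F(x+iy)|^2+|F(x-iy)|^2\big)dx.\tag{5}$$

Define

$$b(\theta)=\prod_{k\le0}\tanh\frac{\pi(\theta-2\pi k)}{2\beta}\ \prod_{k\ge1}\tanh\frac{\pi(2\pi k-\theta)}{2\beta}.$$

This function is holomorphic in $|\operatorname{Im}\theta|<\beta$, and its zeros there are simple and form $2\pi\mathbb Z$. It satisfies $b(\theta+2\pi)=-b(\theta)$, and $|b|=1$ on $|\operatorname{Im}\theta|=\beta/2$.

Let $B(\theta)=\prod_{k\ne j}b(\theta-\theta_k)$, and choose $\epsilon\equiv(r-1)/2$ modulo 1. By (5), multiplication by $B$ is an isometry from $\mathcal S_\epsilon$ onto

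$$\{F\in\mathcal S_0:\ F(\theta_k)=0\text{ for all }k\ne j\}.$$

**Step 2: Exact formulas.** Let $s_l=\sum_{m\in\mathbb Z+\epsilon}m^lp_m$. Evaluation at 0 in $\mathcal S_\epsilon$ is represented by $K(\theta)=\sum_{m\in\mathbb Z+\epsilon}p_me^{im\theta}$, and $\|K\|^2=s_0$.

By (2), the function $\ell(\theta)=\sum\ell_me^{im\theta}$ satisfies $\ell(\theta_k)=\delta_{jk}$. It is a combination of the reproducing kernels of $\mathcal S_0$ at the points $\theta_k$, so it is the interpolant of least norm. Step 1 then gives $\ell=BK/(B(0)s_0)$.

Since $p_m^2/p_{m+1}=p_m(\cosh\beta+\sinh\beta\tanh\beta m)$ and $p_m$ is even,

$$\|(e^{i\theta}-1)K\|^2=\sum_m\frac{p_m^2}{p_{m+1}}-s_0=(\cosh\beta-1)s_0.$$

Using the isometry again,

$$h^2E_j=\|(e^{i\theta}-1)\ell\|^2=(\cosh\beta-1)\|\ell\|^2=\frac{\cosh\beta-1}{s_0B(0)^2}.\tag{6}$$

By Hilbert space duality, $H_j/h^2$ is the maximum of $|F'(0)|^2$ over unit vectors $F\in\mathcal S_0$ vanishing at every $\theta_k$. Write $F=BF_1$, where $F_1\in\mathcal S_\epsilon$ is a unit vector with $F_1(0)=0$. The maximum of $|F_1'(0)|^2$ is $s_2-s_1^2/s_0=s_2$. Thus $H_j=h^2s_2B(0)^2$, and

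$$\kappa_j=(\cosh\beta-1)\,\frac{s_2}{s_0}.\tag{7}$$

The Fourier transform of $\operatorname{sech}(\beta x)$ is $(\pi/\beta)\operatorname{sech}(\pi\xi/2\beta)$. Poisson summation gives

$$\frac{s_2}{s_0}=\frac{\pi^2}{4\beta^2}\big(1+O(e^{-\pi^2/\beta})\big).$$

Hence (7) equals $\pi^2/8+O(\beta^2)$.

**Step 3: A uniform tail bound.** We next prove an extrapolation inequality of Turán type; see [14] for related continuous estimates. For every sequence $x_m=v(\omega_m)+cm$ with $v\in\mathcal U$ and $c\in\mathbb C$, we claim that

$$\sum_{|m|\ge n}p_m|x_m|^2\le\varepsilon^2\sum_{m\in\mathbb Z}p_m|x_m|^2,\qquad\varepsilon=C_0e^{4r-\beta n/4},\tag{8}$$

with $C_0$ absolute.

Let $d=\lceil1/\beta\rceil$, so that $1\le\beta d\le2$, and fix $0\le m_0<d$. The sequence $k\mapsto x_{m_0+kd}$ satisfies a linear recurrence with characteristic polynomial $\prod_{l=0}^r(z-\zeta_l)$, where $|\zeta_l|=1$. Expand the remainder of $z^k$ modulo this polynomial in the Newton basis $\prod_{l'<l}(z-\zeta_{l'})$. The $l$th coefficient is a sum of $\binom kl$ monomials in the roots. The coefficients of the $l$th basis polynomial have moduli summing to at most $2^l$. Therefore

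$$|x_{m_0+kd}|\le\sum_{l\le r}\binom kl2^l\cdot\max_{l\le r}|x_{m_0+ld}|\le8^r(5/4)^k\max_{l\le r}|x_{m_0+ld}|.$$

For $m=m_0+kd$, we have $k\le\beta m$ and $p_m\le2e^{-\beta m}$. Also $p_{m_0+ld}\ge e^{-2(r+1)}$ for $l\le r$. As $(5/4)^2<e^{1/2}$,

$$p_m|x_m|^2\le2e^2(64e^2)^re^{-\beta m/2}\sum_{l\le r}p_{m_0+ld}|x_{m_0+ld}|^2.$$

Within one residue class, the factors $e^{-\beta m/2}$ with $m\ge n$ sum to at most $3e^{-\beta n/2}$. Summing over $m_0$ and repeating the argument for negative indices proves (8).

**Step 4: Truncation.** For $C$ large enough, (4) gives $\varepsilon\le\beta^3/2$. By (8), truncation multiplies $H_j$ by a factor in $[1-\varepsilon^2,1]$.

On $\mathcal U$, the truncated Gram form of (2) lies between $1-\varepsilon^2$ and 1 times the full one. Hence $u$ changes by at most $\varepsilon^2/(1-\varepsilon^2)\le\varepsilon$ in relative weighted norm. Including the discarded tail, $\ell$ changes by at most $2\varepsilon\|\ell\|$ in $\mathcal S_0$.

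Multiplication by $e^{i\theta}-1$ has norm at most $1+e^{\beta/2}<3$, while (6) gives $h\sqrt{E_j}\ge\beta\|\ell\|/\sqrt2$. The relative change of $\sqrt{E_j}$ is thus at most $9\varepsilon/\beta=O(\beta^2)$. Together with (7), this proves the theorem. ∎

## Appendix C: Proof of Theorem 2

### A. Passage to the Continuum

From now on, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{dist}$ refer to $L_2(p\,d\omega)$. For a configuration with $\tau_j=0$, let $u\in\mathcal U$ be the *dual function*, defined by $\langle u,e^{-i\omega\tau_k}\rangle=\delta_{jk}$. Set

$$\mathcal E(f)=\sup\big\{|\langle f,\varphi'\rangle|^2:\ \varphi\in C_c^1(\mathbb R),\ \|\varphi\|\le1\big\},\qquad\mathcal H=\operatorname{dist}^2(\omega,\mathcal U).$$

Both may be infinite, and $\mathcal H>0$. The functional $\mathcal E$ is lower semicontinuous on $L_2(p)$. It is positive for $f\ne0$, since the nonzero integrable function $pf$ cannot be constant on $\mathbb R$.

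For continuous $f$ and a finite-dimensional space $\mathcal V\subset L_2(p)$ of entire functions, we will use

$$\operatorname{dist}^2(f,\mathcal V)=\lim_{x\uparrow W}\min_{v\in\mathcal V}\int_{-x}^xp|f-v|^2.\tag{9}$$

Indeed, if the increasing limit is finite, the minimizers are bounded in $\mathcal V$, and Fatou's lemma applies along a convergent subsequence.

**Lemma 2.** *In any dense sampling limit, $\liminf\kappa_j\ge\mathcal E(u)\mathcal H$.*

*Proof.* Since $p$ is integrable and has finite variation, $h\sum p_mf(\omega_m)\to\int pf$ for bounded continuous $f$. The Gram matrices therefore converge, and the solution of (2), divided by $h$, converges to $u$ coefficient by coefficient. For $\varphi\in C^1_c$, summation by parts and Cauchy–Schwarz give

$$\Big|\sum_m\ell_m\frac{\overline{\varphi(\omega_{m+1})-\varphi(\omega_m)}}h\Big|^2\le\frac{E_j}h\cdot h\sum_{|m|\le n}p_m|\varphi(\omega_m)|^2.$$

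The left side tends to $|\langle u,\varphi'\rangle|^2$, so $\liminf E_j/h\ge\mathcal E(u)$. Restricting the sum defining $H_j$ to compact intervals and using (9) gives $\liminf hH_j\ge\mathcal H$. ∎

Below we use $z_\delta(\omega)=(1-e^{-i\delta\omega})/(i\delta)$. It satisfies $|z_\delta|\le|\omega|$ and tends to $\omega$ locally uniformly as $\delta\to0$.

### B. A Spike Next to a Cluster

In cases 1 and 2, all moments of $p$ are finite. The product $\mathcal E(u)\mathcal H$ is unchanged by scaling $p$ or changing the unit of time. We may thus assume $\int p=\int\omega^2p=1$, so that $1$ and $\omega$ are orthonormal. Let $\pi_l$ be the orthonormal polynomials of $p$. For $t>0$, set

$$\psi_l=e^{-it\omega}\pi_l,\qquad c_l(t)=\langle1,\psi_l\rangle,\qquad\mathcal V_k=\operatorname{span}\{\psi_l:l<k\},$$

and let $\Pi_k$ project onto $\mathcal V_k$.

Place the target at 0 and $k<r$ further spikes at $t,t+\delta,\dots,t+(k-1)\delta$. Their exponentials span the same space as the functions $e^{-it\omega}z_\delta^l$ with $l<k$, which converge to a basis of $\mathcal V_k$. Hence $\mathcal H\to\operatorname{dist}^2(\omega,\mathbb C+\mathcal V_k)$, and $u$ tends to $u_0=(1-\Pi_k1)/\|1-\Pi_k1\|^2$.

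Since $\psi_k'+it\psi_k\in\mathcal V_k$, we have $|\langle u_0,\psi_k'\rangle|\ge t|c_k(t)|$. Smooth cutoffs allow $\psi_k$ as a test function in $\mathcal E$. Lemma 2 and lower semicontinuity now yield

$$\kappa_r^\star\ge t^2|c_k(t)|^2\operatorname{dist}^2(\omega,\mathbb C+\mathcal V_k),\qquad0\le k<r.\tag{10}$$

*Case 1.* The function $\Theta(t)=\sum_{l<r}|c_l(t)|^2$ is continuous, equals 1 at $t=0$, and vanishes at infinity by the Riemann–Lebesgue lemma. Choose $t$ with $\Theta(t)=1/(2+2W^2)$, and $k<r$ with $|c_k|^2\ge\Theta/r$.

Multiplication by $\omega$ maps $\mathcal V_k$ into $\mathcal V_r$ with norm at most $W$. Therefore $\|\Pi_k1\|^2+\|\Pi_k\omega\|^2\le(1+W^2)\Theta=\frac12$, and the squared distance in (10) is at least $\frac12$. Taylor's formula for $e^{it\omega}$ gives

$$\tfrac12\le1-\Theta(t)\le\big((Wt)^r/r!\big)^2\le(eWt/r)^{2r},$$

so $t^2\ge r^2/(2e^2W^2)$. Thus $\kappa_r^\star\ge r/(8e^2W^2(1+W^2))$.

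*Case 2.* The $\pi_l$ are the Hermite polynomials, which form a basis. We have

$$c_l(t)=\frac{(it)^le^{-t^2/2}}{\sqrt{l!}},\qquad\langle\omega,\psi_l\rangle=-ic_l'(t)=-i(l/t-t)c_l(t).$$

Take $k=r-1$ and $t=\sqrt k$, and let $X$ be a Poisson variable with mean $k$. By the central limit theorem and the boundedness of the normalized fourth moments,

$$\operatorname{dist}^2(\omega,\mathbb C+\mathcal V_k)=\min_\lambda\mathbb E\Big[\Big|\frac{X-k}{\sqrt k}-\lambda\Big|^2\mathbb 1_{X\ge k}\Big]\longrightarrow\frac12-\frac1\pi.$$

Stirling's formula gives $t^2|c_k|^2\sim\sqrt{k/2\pi}$. The claim follows from (10) for large $r$, and from $\kappa_r^\star>0$ for the remaining values.

### C. An Infinite Moment

In case 3, we may assume that $r$ is the least integer with $\int\omega^{2r}p=\infty$. Place the spikes at $0,\delta,\dots,(r-1)\delta$, with target 0.

The space $\mathcal U$ is spanned by the $z_\delta^l$ with $l<r$, which converge to $\omega^l$ in $L_2(p)$. Moreover, $\langle u,z_\delta^l\rangle=(-i\delta)^{-l}$. Hence $(-i\delta)^{r-1}u$ converges to a nonzero polynomial, and

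$$\liminf_{\delta\to0}\delta^{2r-2}\mathcal E(u)>0.$$

On any compact interval, $\omega=\sum_{l\ge1}(i\delta)^{l-1}z_\delta^l/l$ for small $\delta$. The terms with $l<r$ belong to $\mathcal U$. So for every $x>0$,

$$\liminf_{\delta\to0}\delta^{2-2r}\mathcal H\ge\frac1{r^2}\min_{\deg v<r}\int_{-x}^xp\,|\omega^r-v|^2.$$

By (9), the right side tends to infinity with $x$. Thus $\mathcal E(u)\mathcal H\to\infty$, and Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Theorem 1 gives the equality for the Moyal pulse. For the inequality, suppose that $\kappa^\star<\pi^2/8$. By Theorem 2, $W=\infty$ and all moments of $p$ are finite.

**Step 1: Lattices.** For $\Omega>0$, let $P(x)=\sum_{k\in\mathbb Z}p(x+k\Omega)$. This function is positive and locally absolutely continuous, because $p$ and $p'$ are integrable. Set $\mu=p/P$ and $s=p'/p$.

For each $x$, the numbers $\mu_k=\mu(x+k\Omega)$ form a probability distribution on $k\in\mathbb Z$. Write

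$$\operatorname{Var}_x(f)=\sum_{k<l}\mu_k\mu_l(f_k-f_l)^2$$

for the variance of a real sequence $f$. We apply this to $f_k=k$ and to $s_k=s(x+k\Omega)$, and define

$$\mathsf E(\Omega)=\int_0^\Omega\frac{\operatorname{Var}_x(s)}{P(x)}dx,\qquad\mathsf H(\Omega)=\int_0^\Omega P(x)\operatorname{Var}_x(k)\,dx.$$

Place spikes at $2\pi l/\Omega$ for $|l|\le M$, with target 0. The dual function is the orthogonal projection of $1/(\Omega P)$ onto $\mathcal U$. It converges to $1/(\Omega P)$ as $M\to\infty$, by density of trigonometric polynomials. Since $\mu'=\mu\,(s-P'/P)$ and $P'/P=\sum_k\mu_ks_k$, integration by parts gives

$$\mathcal E\big(1/(\Omega P)\big)=\Omega^{-2}\int_{\mathbb R}\frac{\mu'^2}p=\Omega^{-2}\mathsf E(\Omega).$$

All functions in $\mathcal U$ are $\Omega$-periodic, so $\mathcal H\ge\Omega^2\mathsf H(\Omega)$. Lemma 2 and lower semicontinuity imply

$$\mathsf E(\Omega)\,\mathsf H(\Omega)\le\kappa^\star\qquad\text{for all }\Omega>0.\tag{11}$$

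**Step 2: The spectrum is almost decreasing.** The derivative $\mu'(x)$ is the covariance of $s_k$ and $\mathbb 1_{k=0}$. The variance of this indicator is at most $\operatorname{Var}_x(k)$. Both integrands of Step 1 are periodic, so Cauchy–Schwarz and (11) give

$$\int_{-\Omega/2}^{\Omega/2}|\mu'|\le\sqrt{\kappa^\star}<1.12.$$

The function $\mu$ is even. Also $\mu(0)\to1$ as $\Omega\to\infty$, because $\sum_{k\ge1}p(k\Omega)\le\int_\Omega^\infty(p/\Omega+|p'|)$. Hence there is $\Omega_0$ such that $\mu\ge2/5$ on $[0,\Omega/2]$ whenever $\Omega\ge\Omega_0$.

For $0\le x\le y$ with $y\ge\Omega_0$, take $\Omega=x+y$ to obtain $p(y)\le P(x)-p(x)\le\frac32p(x)$. The running minimum $q(y)=\min_{[0,y]}p$ therefore satisfies

$$q\le p\le\tfrac32q\qquad\text{on }[\Omega_0,\infty).\tag{12}$$

**Step 3: A Lyapunov function.** Let $\chi=1/q$, extended by $a_0=1/p(0)$ on the negative axis. It is nondecreasing, locally Lipschitz and unbounded. For $a>a_0$, let $X(a)=\min\{x:\chi(x)\ge a\}$, so that $X(a)>x$ exactly when $a>\chi(x)$. Define

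$$\mathcal C_\Omega=\{(a,b):\ a,b>a_0,\ X(a)+X(b)>\Omega\},$$

$$I(\Omega)=\iint_{\mathcal C_\Omega}\frac{2\,da\,db}{(a+b)^3},\qquad J(\Omega)=\iint_{(0,\infty)^2\setminus\mathcal C_\Omega}\frac{4ab\,da\,db}{(a+b)^3}.$$

Substitute $a=\varrho t$ and $b=\varrho(1-t)$. For every $\lambda>0$,

$$\frac{\lambda^2}2I+J\ge\int_0^1\!\!\int_0^\infty\min\Big\{\frac{\lambda^2}{\varrho^2},\,4t(1-t)\Big\}d\varrho\,dt=4\lambda\int_0^1\!\sqrt{t(1-t)}\,dt=\frac{\pi\lambda}2.$$

Taking $\lambda=\pi/(2I)$ gives

$$I(\Omega)J(\Omega)\ge\frac{\pi^2}8.\tag{13}$$

Let $S(\Omega)=\int_\Omega^\infty I$. The interval $\{x:X(a)>x,\ X(b)>\Omega-x\}$ has length $(X(a)+X(b)-\Omega)_+$. Fubini's theorem therefore yields

$$S(\Omega)=\int_{\mathbb R}\frac{dx}{\chi(x)+\chi(\Omega-x)}.\tag{14}$$

By symmetry about $\Omega/2$ and monotonicity of $\chi$, the value $S(\Omega)$ lies between $\int_{\Omega/2}^\infty q$ and twice that integral.

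With $\gamma=\chi(\Omega/2)$, the set $\mathcal C_\Omega$ contains $(\gamma,\infty)^2$ and is disjoint from $(0,\gamma]^2$. The integrand of $J$ has mass $\gamma$ on $(0,\gamma]^2$ and mass $2\gamma$ on $(0,\gamma]\times(0,\infty)$. Hence $\gamma\le J\le3\gamma$. The Lyapunov function $Q=JS$ thus satisfies

$$\frac{\int_{\Omega/2}^\infty q}{q(\Omega/2)}\le Q(\Omega)\le6\,\frac{\int_{\Omega/2}^\infty q}{q(\Omega/2)}.\tag{15}$$

**Step 4: Comparison with the lattice loss.** Let $\Omega\ge\Omega_0$ and $\eta=6Q(\Omega)/\Omega$. For $x\in[0,\Omega]$, write $y=\Omega-x$ and $\Sigma=p(x)+p(y)$. Thus $\Sigma$ consists of the terms $k=0$ and $k=-1$ of $P(x)$. We have $\Sigma\ge q(\Omega/2)$, so (12) and (15) give

$$P-\Sigma\le3\sum_{k\ge1}q(k\Omega)\le\frac6\Omega\int_{\Omega/2}^\infty q\le\eta\Sigma.\tag{16}$$

Keeping only the pairs that contain $0$ or $-1$ shows that $P\operatorname{Var}_x(k)\ge\big(p(x)p(y)+\Sigma(P-\Sigma)\big)/P$. Moreover, $\int_0^\Omega(P-\Sigma)=2\int_\Omega^\infty p$, which bounds the part of (14) outside $[0,\Omega]$. Using $q\le p$ and (16), we get

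$$S(\Omega)\le\int_0^\Omega\Big(\frac{p(x)p(y)}\Sigma+P-\Sigma\Big)dx\le(1+\eta)\,\mathsf H(\Omega).\tag{17}$$

Next, substitute $a=\chi(x)$ and $b=\chi(y)$ in the increments of $J$. Since $X(\chi(x))=x$ wherever $\chi'(x)>0$, the function $J$ is locally absolutely continuous. For almost every $\Omega$,

$$J'(\Omega)=\int_0^\Omega\frac{4\chi(x)\chi(y)\chi'(x)\chi'(y)}{(\chi(x)+\chi(y))^3}\,dx.$$

On the positive axis, $\chi$ is locally constant where $\chi>1/p$. At the other points $\chi-1/p$ has a minimum, so $\chi'=(1/p)'$ wherever $\chi'$ exists. The integrand is therefore either zero or equal to

$$\frac{4p(x)p(y)s(x)s(y)}{\Sigma^3}\le\frac{p(x)p(y)\,(s(x)+s(y))^2}{\Sigma^3}\le\Big(\frac P\Sigma\Big)^3\frac{\operatorname{Var}_x(s)}P.$$

The last inequality keeps only the pair $\{-1,0\}$ and uses $s(x-\Omega)=-s(y)$. Hence $J'\le(1+\eta)^3\mathsf E$. Combining this with (11), (13) and (17), we obtain for almost every $\Omega\ge\Omega_0$

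$$Q'=J'S-JI\le\Big(1+\frac{6Q}\Omega\Big)^4\kappa^\star-\frac{\pi^2}8.\tag{18}$$

**Step 5: Contradiction.** Choose $\delta>0$ with $(1+6\delta)^4\kappa^\star<\pi^2/8$. Suppose that $Q(\Omega)<\delta\Omega$ at some $\Omega\ge\Omega_0$. By (18), the locally absolutely continuous function $Q$ then decreases at least at a fixed rate for as long as this inequality holds. The inequality therefore persists, and $Q$ eventually becomes negative. This is impossible by (15).

Thus $Q(\Omega)\ge\delta\Omega$ for all $\Omega\ge\Omega_0$. By (15), $\int_x^\infty q\ge\frac\delta3xq(x)$ for all large $x$. Equivalently, the positive function $x^{3/\delta}\int_x^\infty q$ is eventually nondecreasing. But it is at most $\int_x^\infty\omega^{3/\delta}p$, which tends to zero because all moments of $p$ are finite. This contradiction proves $\kappa^\star\ge\pi^2/8$. ∎

## References

[1] R. Roy and T. Kailath, "ESPRIT—Estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, 1989.

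[2] A. L. Swindlehurst and J. H. Gunther, "Methods for blind equalization and resolution of overlapping echoes of unknown shape," *IEEE Trans. Signal Process.*, vol. 47, no. 5, 1999.

[3] J. Gabet, M. Kalra, M. Ferreira Da Costa, and K. Lee, "Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution," arXiv:2502.08035, 2025.

[4] M. Kalra, M. Ferreira Da Costa, and K. Lee, "Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection," arXiv:2607.09593, 2026.

[5] J. E. Moyal, "Theory of ionization fluctuations," *Philos. Mag.*, vol. 46, 1955.

[6] B. D. Rao and K. V. S. Hari, "Performance analysis of ESPRIT and TAM in determining the direction of arrival of plane waves in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 12, 1989.

[7] F. Roemer and M. Haardt, "A framework for the analytical performance assessment of matrix and tensor-based ESPRIT-type algorithms," arXiv:1209.3253, 2012.

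[8] A. Eriksson and P. Stoica, "Optimally weighted ESPRIT for direction estimation," *Signal Process.*, vol. 38, 1994.

[9] W. Li, Z. Zhu, W. Gao, and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[10] W. Huang and P. Liu, "Stability analysis of single- and multi-snapshot ESPRIT," arXiv:2611.13633, 2026.

[11] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér–Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 5, 1989.

[12] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[13] B. Ninness and H. Hjalmarsson, "Variance error quantifications that are exact for finite-model order," *IEEE Trans. Autom. Control*, vol. 49, no. 8, 2004.

[14] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," in *Proc. NeurIPS*, 2020.
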